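# A short proof of collusion between Q-learning firms in a Cournot duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waltman and Kaymak (2008) study two Q-learning firms without a memory that use logit choice and choose between the Nash production level and a lower level above the symmetric collusive one. Their theorem states that, if the learning rate is high enough and the initial Q-values lie in the ranges of the corresponding profits, the proportion of time in which both firms choose the lower level tends to one as the experimentation tendency tends to zero. We give a short, self-contained proof. It needs neither a classification nor a discretization of the states of the learning process. It also shows that, under the same assumptions, the long-run proportion of other periods is almost surely exponentially small in the inverse of the experimentation tendency.

*JEL classification:* C73; D43; D83

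*Keywords:* Collusion; Cournot duopoly; Q-learning; Stochastic stability

## 1. Introduction

In this paper, we give a new proof of Theorem 1 of Waltman and Kaymak (2008). That theorem concerns two Q-learning firms that have no memory and two production levels each. Under conditions on these levels, the learning rate, and the initial Q-values, it says that the firms collude almost all of the time when experimentation is rare.

The original proof divides the Q-values into four regions, splits one of them further, and compares the times spent in the regions and the transitions between them. We replace this analysis by one deterministic inequality. To every finite sequence of plays we attach a *cost*, which measures how unlikely the sequence is, and a *margin*, which measures how long collusion lasts afterwards. From every state, some sequence has a margin larger than its cost. Compactness makes this inequality uniform, and the strong law of large numbers turns it into the theorem.

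Section 2 reviews earlier work, and Sections 3 and 4 describe the learning rule and the market. Section 5 states the theorem and explains the idea of the proof. Section 6 concludes. The complete proof is in Appendix A.

## 2. Related research

The closest work is that of Waltman and Kaymak (2008). Two ideas in our proof are theirs. The first is that play without experimentation settles on either joint collusion or joint Nash production. The second is that a joint experiment that starts collusion is more likely than a unilateral experiment that ends it. We prove what we need of both ideas and use none of their intermediate results.

Another line of research applies stochastic stability to Q-learning in the prisoner's dilemma. Waltman and Kaymak (2007) consider a learning rate of one. Dolgopolov (2024) allows arbitrary learning rates and several experimentation rules, including the logit rule, and determines from the learning rate and the payoffs whether cooperation or defection is selected. Xu and Zhao (2026), who review this line of research, show that experimentation at a uniform rate selects the Nash outcome in a class of games that contains the prisoner's dilemma. These studies address selection questions that we do not. They work with finite Markov chains, whereas the Q-values in our theorem are real numbers. The distinction matters in general, since discretization can change the stochastically stable states of a process (Newton, 2015).

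Measuring the improbability of a path by an additive cost goes back to Freidlin and Wentzell (1984), and in game theory to Kandori et al. (1993) and Young (1993). Our comparison of cost and margin is in the spirit of the radius–coradius argument of Ellison (2000). No theorem from this literature is used below. Our contribution is the formulation in which the margin may depend on the starting state and need only exceed the cost of reaching it, together with the short proof that this allows.

## 3. Q-learning

Two firms $i=1,2$ repeatedly choose between production levels $q_C$ and $q_N$. Firm $i$ holds Q-values $Q_i^C$ and $Q_i^N$, and we call the vector of all four Q-values the *state*. In each period, given the past, the firms choose independently. Firm $i$ produces $q_a$, where $a\in\{C,N\}$, with probability

$$
\frac{\exp(Q_i^a/\beta)}{\exp(Q_i^C/\beta)+\exp(Q_i^N/\beta)}. \tag{1}
$$

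Here $\beta>0$ is the experimentation tendency. A firm that produces $q_a$ and earns $\pi$ makes the update

$$
Q_i^a\leftarrow(1-\alpha)Q_i^a+\alpha\pi \tag{2}
$$

and leaves its other Q-value unchanged. The learning rate $\alpha\in(0,1]$ and the parameter $\beta$ are constant over time, so the state is a Markov chain.

## 4. Cournot duopoly model

When the firms produce $q_1$ and $q_2$, the price is $\max(u-v(q_1+q_2),0)$. Each firm has marginal cost $w$. We assume that $v>0$, that $0\le w<u$, and that

$$
\frac{u-w}{4v}<q_C<q_N=\frac{u-w}{3v}. \tag{3}
$$

Thus $q_N$ is the Nash production level, and $q_C$ lies between it and the symmetric collusive level. At these levels the price is positive, and firm $i$ earns $vq_i(3q_N-q_1-q_2)$.

Let $\pi_{ab}$ be the profit from producing $q_a$ against $q_b$, and let $d=q_N-q_C$. Then $\pi_{NN}=vq_N^2$ and

$$
\pi_{CN}=\pi_{NN}-vd^2,\qquad \pi_{CC}=\pi_{NN}+vd(q_N-2d),\qquad \pi_{NC}=\pi_{NN}+vdq_N .
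$$

Condition (3) gives $0<4d<q_N$, and therefore

$$
\pi_{CN}<\pi_{NN}<\pi_{CC}<\pi_{NC}
\qquad\text{and}\qquad
\pi_{CC}-\pi_{NN}>2(\pi_{NN}-\pi_{CN}). \tag{4}
$$

Nothing else about the market is needed.

## 5. Analytical results

We call a period *collusive* if both firms produce $q_C$. Let $D_t$ be the number of non-collusive periods among the first $t$ periods.

**Theorem 1.** *Let two firms learn according to* (1) *and* (2) *in the duopoly of Section* 4, *with production levels that satisfy* (3). *Suppose that*

$$
\frac{\pi_{NN}-\pi_{CN}}{\pi_{CC}-\pi_{CN}}<\alpha\le 1 \tag{5}
$$

*and that the initial Q-values satisfy*

$$
Q_i^C\in[\pi_{CN},\pi_{CC}],\qquad Q_i^N\in[\pi_{NN},\pi_{NC}]\qquad\text{for } i=1,2. \tag{6}
$$

*Then there are constants $A,\delta>0$, depending only on $\alpha$ and the four profits, such that for every $\beta>0$, with probability one,*

$$
\limsup_{t\to\infty}\frac{D_t}{t}\le A e^{-\delta/\beta}. \tag{7}
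$$

*In particular, the long-run proportion of time in which both firms produce $q_C$ tends to one as $\beta$ tends to zero.*

The last sentence is the conclusion of Waltman and Kaymak (2008), who assume in addition that $\alpha<1$ and that the initial Q-values lie in the interiors of the intervals in (6). Since $0\le D_t/t\le1$, Fatou's lemma shows that (7) also holds for the expected proportion $\mathrm E[D_t]/t$.

The idea of the proof, which is given in Appendix A, is as follows. Suppose that a sequence of plays requires the firms to forgo a total Q-value of $c$, and that it leaves both of them preferring $q_C$ by at least $m$. The sequence occurs with probability of order at least $e^{-c/\beta}$. It is followed by a collusive run with expected length of order at least $e^{m/\beta}$. If $m>c$, the product of these two quantities is large.

To find such a sequence, let the firms play their better-valued actions, with ties going to $q_N$. If both ever choose $q_C$, then $c=0<m$. Otherwise they settle on $q_N$, and a joint switch to $q_C$ gives a cost of at most about $2(\pi_{NN}-\pi_{CN})$ and a margin of about $\pi_{CC}-\pi_{NN}$. By (4), the margin is again the larger.

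We never need to know where the process spends its time or which transitions it typically makes, because one sequence per state already gives a lower bound. Nor do we need experimentation to be unlikely in every state. This is useful because the probability of experimentation does not vanish uniformly with $\beta$: a firm's two Q-values can be arbitrarily close. Such states need no separate treatment, since for a fixed sequence the inequality $m>c$ is an open condition on the starting state.

## 6. Conclusions

We have derived the collusion theorem of Waltman and Kaymak (2008) from one inequality between the cost and the margin of a sequence of plays. The proof uses only (4) about the profits, so it applies to every prisoner's dilemma satisfying (4), under conditions (5) and (6). The constants in (7) come from a compactness argument and are not explicit. Like the original theorem, the result concerns two firms, two production levels, and a value of $\beta$ that is held fixed while time goes to infinity.

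## Appendix A. Proof of Theorem 1

Let $Z$ be the compact set of states that satisfy (6). Every update (2) moves a Q-value toward an endpoint of its interval without passing it, so the state never leaves $Z$.

A *path* $\sigma$ is a finite, possibly empty, sequence of quantity pairs. Given a starting state $z\in Z$, a path determines all Q-values along it through (2). We define two numbers.

- The *cost* $c(z,\sigma)$ is the sum of the costs of both firms' choices along the path. A choice of $q_a$ by firm $i$ costs $\max(Q_i^C,Q_i^N)-Q_i^a$, evaluated when the choice is made.
- The *margin* $m(z,\sigma)$ is the value of $\min_i(Q_i^C-Q_i^N)$ at the end of the path.

For fixed $\sigma$, both are continuous in $z$, and neither depends on $\beta$.

**Proof of Theorem 1.** We establish two properties below, the second as a consequence of the first.

**Property 1.** *For every $z\in Z$ there is a path $\sigma$ with $m(z,\sigma)>c(z,\sigma)$.*

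**Property 2.** *There are an integer $K\ge1$ and a number $\delta>0$ such that, for every $\beta>0$ and every starting state in $Z$, the expected number of periods up to and including the $K$th non-collusive period is at least $4^{-K}e^{\delta/\beta}$.*

Fix $\beta$. Cut time into consecutive blocks, each ending with its own $K$th non-collusive period. Let $L_j$ be the length of block $j$, and let $\mathcal F_j$ denote the history through the end of that block. Because the Q-values are bounded, (1) makes every period non-collusive with conditional probability at least some $\rho>0$. Each $L_j$ is therefore stochastically dominated by the waiting time for $K$ successes in independent trials with success probability $\rho$. Hence all blocks are finite almost surely, and $\sup_j\mathrm E[L_j^2]<\infty$.

The strong law of large numbers for martingales states that $(\xi_1+\dots+\xi_n)/n\to0$ almost surely for martingale differences $\xi_j$ with bounded second moments (Feller, 1971, Section VII.9). We apply it to $\xi_j=L_j-\mathrm E[L_j\mid\mathcal F_{j-1}]$. By Property 2 and the strong Markov property, $\mathrm E[L_j\mid\mathcal F_{j-1}]\ge4^{-K}e^{\delta/\beta}$. Thus, almost surely,

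$$
\liminf_{n\to\infty}\frac{L_1+\dots+L_n}{n}\ge4^{-K}e^{\delta/\beta}.
$$

If the $t$th period lies in block $n+1$, where $n\ge 1$, then $D_t/t\le K(n+1)/(L_1+\dots+L_n)$. This gives (7) with $A=K4^K$. □

**Proof of Property 1.** Starting from $z$, let each firm produce $q_C$ when $Q_i^C>Q_i^N$ and $q_N$ otherwise. These choices cost nothing. If this rule ever prescribes $(q_C,q_C)$, end the path just before that period. Its margin is positive and its cost is zero, as required.

Suppose that the rule never prescribes $(q_C,q_C)$. Then each time firm $i$ produces $q_C$, it earns $\pi_{CN}$, and $Q_i^C-\pi_{CN}$ is multiplied by $1-\alpha$. The firm produces $q_C$ only while $Q_i^C>Q_i^N\ge\pi_{NN}>\pi_{CN}$, so it does so only finitely often. From some period on, the firms therefore produce $(q_N,q_N)$, and both $Q_i^N$ converge to $\pi_{NN}$.

By (5) and (4), we can choose $\varepsilon>0$ such that

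$$
(1-\alpha)\pi_{CN}+\alpha\pi_{CC}>\pi_{NN}+\varepsilon, \tag{A.1}
$$

$$
\pi_{CC}-\pi_{NN}-\varepsilon>2(\pi_{NN}-\pi_{CN}+\varepsilon). \tag{A.2}
$$

Follow the rule until both $Q_i^N\le\pi_{NN}+\varepsilon$, and then append $k\ge1$ periods of $(q_C,q_C)$. These periods leave each $Q_i^N$ unchanged and move each $Q_i^C$ up toward $\pi_{CC}$. Since $Q_i^C\ge\pi_{CN}$, the first of them costs at most $2(\pi_{NN}-\pi_{CN}+\varepsilon)$. After it, $Q_i^C>Q_i^N$ for both firms by (A.1), so the others cost nothing. As $k\to\infty$, the margin converges to a limit of at least $\pi_{CC}-\pi_{NN}-\varepsilon$. By (A.2), it exceeds the cost for large $k$. □

**Proof of Property 2.** The sets $\{z\in Z: m(z,\sigma)>c(z,\sigma)\}$ are open in $Z$, and by Property 1 they cover $Z$. Choose a finite set $\Sigma$ of paths whose sets already cover $Z$. Let $K$ be an integer larger than the length of every path in $\Sigma$, and let

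$$
\delta=\min_{z\in Z}\,\max_{\sigma\in\Sigma}\,\bigl(m(z,\sigma)-c(z,\sigma)\bigr).
$$

This is the minimum of a positive continuous function on a compact set, so $\delta>0$.

Given a starting state $z$, take $\sigma\in\Sigma$ whose margin $m$ and cost $c$ satisfy $m-c\ge\delta$. By (1), a choice with cost $r$ has probability at least $\frac12e^{-r/\beta}$. Play therefore begins with $\sigma$ with probability at least $4^{-(K-1)}e^{-c/\beta}$.

Condition on this event, and let $\tau$ be the number of further periods up to and including the next non-collusive one. A collusive period does not decrease $Q_i^C-Q_i^N$. So, as long as collusion continues, (1) shows that each firm produces $q_N$ with probability at most $e^{-m/\beta}$. Hence $\Pr(\tau>j)\ge\Pr(\tau\ge j)(1-2e^{-m/\beta})$, that is,

$$
\Pr(\tau=j)\le2e^{-m/\beta}\Pr(\tau\ge j)\qquad\text{for } j\ge1.
$$

If $\tau$ is finite almost surely, summing over $j$ gives $\mathrm E[\tau]\ge\frac12e^{m/\beta}$. Otherwise $\mathrm E[\tau]=\infty$ and the same bound holds.

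Because $\sigma$ has fewer than $K$ periods, on this event it takes at least $\tau$ periods to reach the $K$th non-collusive period. The unconditional expected number of periods is therefore at least

$$
4^{-(K-1)}e^{-c/\beta}\cdot\tfrac12e^{m/\beta}\ \ge\ 4^{-K}e^{\delta/\beta}. \qquad\square
$$
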